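# Exact asymptotics for sparse deep ReLU network approximation on manifolds and rectifiable sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation errors of deep ReLU networks on manifolds are known up to constant or logarithmic factors. We determine the error up to a factor $1+o(1)$. Consider networks with $L$ hidden layers and $s$ non-zero parameters, all bounded by one. If $L$ and $s/L$ tend to infinity and the width is at least $\sqrt{2s/L}$, the worst-case uniform error over a $\beta$-Hölder ball on a $d^*$-dimensional manifold is asymptotic to $(4\kappa/(sL\log_2(s/L)))^{\beta/d^*}$. Here $\kappa$ is the leading constant in the metric entropy of the ball, whose existence is part of the result. The manifold need not be smooth: any compact Lipschitz image of a bounded subset of $\mathbb R^{d^*}$ with positive measure is allowed. We also derive a risk bound for the empirical risk minimizer.

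## 1 Introduction

Consider a regression problem whose inputs are vectors in $\mathbb R^d$ lying on a set $\mathcal M$ of smaller dimension $d^*$. A network only has to be accurate on $\mathcal M$, so its size should be governed by $d^*$. Schmidt-Hieber [21, Theorem 2] proved this for compact manifolds with smooth local coordinates. A $\beta$-Hölder function can be approximated on such a manifold to error $\eta$ with depth $L\gtrsim\log(1/\eta)$, width of order $\eta^{-d^*/\beta}$ and of order $L\eta^{-d^*/\beta}$ non-zero parameters, all bounded by one.

We ask how many parameters are really needed. Let $\mathcal E(L,p,s)$ be the worst-case error considered in [21], for depth $L$, width $p$ and $s$ non-zero parameters. Let $H(\eta)$ be the metric entropy, in bits, of the Hölder ball restricted to $\mathcal M$. We prove that

$$
H(\eta)\sim\kappa\,\eta^{-d^*/\beta}
\qquad\text{and}\qquad
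\mathcal E(L,p,s)\sim\Big(\frac{4\kappa}{sL\log_2(s/L)}\Big)^{\beta/d^*},
\tag{1.1}
$$

whenever $L\to\infty$, $s/L\to\infty$ and $p\ge\sqrt{2s/L}$. This holds for all $\beta>0$ and all compact rectifiable sets of positive measure. Corners, self-intersections and holes at all scales are permitted. For $L\asymp\log(1/\eta)$, the required number of parameters is smaller than in [21] by a factor of order $\log^3(1/\eta)$, and (1.1) identifies its leading constant.

The entropy counts the bits needed to describe a function to someone who already knows $\mathcal M$. A network has no such side information, and everything it uses about $\mathcal M$ must be paid for with parameters. For a Lipschitz manifold, the standard description at the relevant resolution takes of order $\eta^{-d^*/\beta}$ bits, as many as the function itself. Nevertheless, the geometry costs nothing to leading order. The main step is a code of asymptotically minimal length from which each function value is recovered by reading a few short pieces, with no knowledge of $\mathcal M$.

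Further approximation rates on manifolds appear in [2, 10], and for Lipschitz manifolds in [11]. Sets of low Minkowski dimension are treated in [19]. For such sets, Nagler and Langer [18] obtain error $O((pL)^{-2\beta/d^*})$ with fully connected networks of width $O(p)$, depth $O(L+L\sqrt{\log L/\log p})$ and parameters polynomial in $p$. On the cube, Nagler [17] recently established the optimal order $(p^2L^2\log p)^{-\beta/d}$ for all $\beta$ with parameters bounded by one, following [26, 14, 23, 20]. For $s\asymp p^2L$, this is the order in (1.1). These results leave constant factors between the upper and lower bounds, and their constructions enlarge the architecture by further constant factors. Theorem 2 below loses neither.

Several ideas are borrowed. Reaching a counting bound by a locally decodable code is Lupanov's principle of local coding [15]. Gashkov [7] studied the complexity of approximation by circuits over continuous bases. We use bit extraction [1, 26], sawtooth and product networks [24, 25, 14], two-level pointers [9] and perfect hashing [6]. The lower bound combines differences of convex functions [8] with Minty's parametrization [16], much as in Dudley's approximation of convex bodies [4]. The cut-off and tiling arguments are of a kind familiar from homogenization.

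Section 2 introduces the networks and determines how many bits they can store. Section 3 contains the code and the main theorem. Section 4 gives the statistical application, and the longer proofs are in Section 5.

*Notation:* We write $m=d^*$ and $\log=\log_2$. The maximum norm is $|\cdot|$ and the Euclidean norm is $|\cdot|_2$. For a set $A$, $A^\delta$ is its closed $\delta$-neighborhood and $\mathcal N_\delta(A)$ is the least number of cubes of side $\delta$ covering it. Hausdorff measure is $\mathcal H^m$. Constants $C$ may change from line to line and depend only on $\mathcal M,d,\beta$ and the Hölder radius $K$. Further dependence is shown by subscripts. The symbols $O,o,\asymp$ may also depend on a fixed small $\varepsilon>0$, but never on the target function.

## 2 Deep feedforward neural networks

Let $\sigma(x)=\max(x,0)$ and $\sigma_v(y)=(\sigma(y_i-v_i))_i$. As in [21], $\mathcal F(L,p,s)$ consists of the functions

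$$
x\mapsto W_L\sigma_{v_L}W_{L-1}\cdots W_1\sigma_{v_1}W_0x
$$

from $\mathbb R^d$ to $\mathbb R$ with $p$ units in each hidden layer, all parameters in $[-1,1]$, and at most $s$ of them non-zero. A number $y$ can be carried through a layer as $(\sigma(y),\sigma(-y))$. This lets us compose networks, run them in parallel and increase their depth.

Put $q=\sqrt{s/L}$. Throughout, we consider sequences with

$$
L\to\infty,\quad q\to\infty,\qquad\text{and write}\quad N:=\tfrac12 sL\log q=\tfrac14 sL\log(s/L).
\tag{2.1}
$$

Note that $\log s\asymp\log N=o(L\log q)$.

A map with a bounded number of inputs and outputs is called *cheap* if it is computed by a network of depth $o(L)$ and width $o(q)$ with parameters in $[-1,1]$. Such a network has $o(s)$ parameters. Any combination of boundedly many cheap maps is cheap.

**Lemma 1.** *Fix $A>0$. On inputs bounded by $N^A$, the following maps are cheap:*

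1. *affine maps with coefficients bounded by $N^A$;*
2. *$\operatorname{dist}(x,\mathbb Z)$, and $\lfloor x\rfloor$ on the set where $x-\lfloor x\rfloor\le1-N^{-A}$;*
3. *products up to error $N^{-A}$, and exact products of integers;*
4. *sums of $N^{o(1)}$ networks of bounded size with parameters bounded by $N^A$;*
5. *extraction of a substring, whose position and length are inputs, from a word of at most $A\log N$ bits.*

The next two lemmas show that a network can store $(1+o(1))N$ bits and no more.

**Lemma 2.** *Fix $V\in\mathbb N$ and $0<\varepsilon<1/10$. There is an integer $B\asymp\log N$ such that the following holds eventually. Given $V$ lists of $B$-bit words with at most $(1-5\varepsilon)N$ bits in total, there is a network with $V$ inputs and outputs and parameters in $[-1,1]$ such that:*

- *the $v$-th output depends only on the $v$-th input, and is the $i$-th word of the $v$-th list when that input is $i$;*
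- *its depth, width and number of non-zero parameters are at most $1-\varepsilon+o(1)$ times $L$, $\sqrt2q$ and $s$, respectively.*

*Moreover, reading an entry of an array is cheap if the entries have a common length $O(\log N)$ and the array has $o(N)$ bits.*

**Lemma 3.** *Fix $A\ge1$ and let $X\subset[-A,A]^d$ have at most $N^A$ points. The vectors $(g(x))_{x\in X}$, $g\in\bigcup_p\mathcal F(L,p,s)$, that lie in $[-A,A]^X$ can be covered by $2^{(1+o(1))N}$ maximum-norm balls of radius $N^{-A}$.*

Discretizing the parameters by a Lipschitz bound would only give $2N$ in place of $N$. With bounded parameters, folding a signal and amplifying it compete for the same layers, and Lemma 3 captures this.

## 3 ReLU network approximation of a function on a rectifiable set

We first introduce the function class and the domains, and then construct the code. The main theorem is stated at the end of the section.

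**Hölder functions and entropy:** Let $k=\lceil\beta\rceil-1$, $\gamma=\beta-k$ and $[v]=\sup_{x\ne y}|v(x)-v(y)|/|x-y|^\gamma$. For $K>0$, the class in [21] is

$$
\mathcal K=\Big\{f\in C^k(\mathbb R^d):\ \|f\|_\infty\le1,\ \sum_{|\alpha|\le k}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=k}[\partial^\alpha f]\le K\Big\},
$$

where $|\alpha|$ is the order of a multi-index. We study

$$
\mathcal E(L,p,s)=\sup_{f\in\mathcal K}\ \inf_{\tilde f\in\mathcal F(L,p,s)}\|\tilde f-f\|_{L^\infty(\mathcal M)}.
$$

The entropy $H(\eta)$ is the logarithm of the least number of sets of diameter at most $2\eta$, in the supremum norm on $\mathcal M$, that cover $\mathcal K$. Equivalently, one may use balls of radius $\eta$ with arbitrary bounded centers. We write $T_zf$ for the Taylor polynomial of degree $k$ at $z$. The following device goes back to [12].

**Lemma 4.** *Suppose $[\partial^\alpha u]\le K$ for $|\alpha|=k$. To a dyadic cube of side $\lambda$, attach the Taylor polynomial of $u$ at its lower corner, with the coefficient of order $\alpha$ rounded to a multiple of $\lambda^{\beta-|\alpha|}$. This polynomial is within $C_0\lambda^\beta$ of $u$ on the cube. Given the root and its polynomial, a tree of $n$ dyadic cubes and their polynomials can be described by $Cn$ bits.*

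*Proof.* The error bound is Taylor's theorem. Applied to $\partial^\alpha u$, that theorem also shows that the parent's polynomial determines each coefficient of a child up to $C\lambda^{\beta-|\alpha|}$. This leaves at most $C$ choices. Another $2^d$ bits per cube specify its children. ∎

**Rectifiable sets:** We replace smooth local coordinates by the following assumption.

**Definition 1.** A compact set $\mathcal M\subset\mathbb R^d$ is *$m$-rectifiable*, $1\le m\le d$, if it is the image of a bounded subset of $\mathbb R^m$ under a Lipschitz map.

This includes the manifolds of [21], compact Lipschitz manifolds with or without boundary, cubes, and finite unions and closed subsets of these. From now on, $\mathcal M$ is $m$-rectifiable and $\mathcal H^m(\mathcal M)>0$. Then $\mathcal N_\delta(\mathcal M)\asymp\delta^{-m}$ for $\delta\le1$. Lemma 4 gives $H(\eta)\le C\eta^{-m/\beta}$, and disjoint bumps with arbitrary signs give a lower bound of the same order. Hence

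$$
\kappa:=\liminf_{\eta\to0}\eta^{m/\beta}H(\eta)\in(0,\infty).
$$

In the same way, bounded sets of $\beta'$-Hölder functions on $[0,1]^m$ have entropy $O(t^{-m/\beta'})$ at radius $t$.

**Lemma 5.** *For every $\varepsilon>0$ there are finitely many disjoint compact sets $M_i=\psi_i(Y_i)\subset\mathcal M$ with the following properties. Each $Y_i\subset\mathbb R^m$ is compact. Each $\psi_i:\mathbb R^m\to\mathbb R^d$ has a uniformly continuous derivative bounded by $C$, and $\pi_i\circ\psi_i=\mathrm{id}$ for a coordinate projection $\pi_i$. With $M'=\bigcup_iM_i$, for every fixed $\theta\in(0,1]$,*

$$
\limsup_{\lambda\to0}\lambda^m\mathcal N_\lambda\big(\mathcal M\setminus (M')^{\theta\lambda}\big)\le C\varepsilon.
\tag{3.1}
$$

**Localization of the entropy:** Fix a small $\varepsilon$ and these charts. A *block* of side $r$ is a pair $b=(i,j)$, $j\in\mathbb Z^m$, whose cube $r(j+[0,1]^m)$ meets $Y_i$. Since $Y_i$ is compact, the total volume of these cubes tends to $\operatorname{vol}(Y_i)$ as $r\to0$. So there are at most $Cr^{-m}$ blocks for small $r$. For fixed $\theta>0$, in all but $o(r^{-m})$ of them $Y_i$ fills a fraction at least $1-\theta$ of the cube.

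Put $x_b=\psi_i(rj)$. Let $\Gamma_b$ be the $d\times d$ matrix formed by the columns of $D\psi_i(rj)$ and the coordinate vectors spanning $\ker\pi_i$. Both $\Gamma_b$ and its inverse are bounded by $C$. Uniformly in $b$ and $\xi\in[0,1]^m$,

$$
\psi_i(r(j+\xi))=x_b+r\Gamma_b(\xi,\zeta)\quad\text{with }\zeta=o(1)\text{ as }r\to0.
\tag{3.2}
$$

If $m=d$, the variable $\zeta$ is absent. For $f\in\mathcal K$, define

$$
u_b(\xi,\zeta)=r^{-\beta}(f-T_{x_b}f)\big(x_b+r\Gamma_b(\xi,\zeta)\big).
$$

For an invertible matrix $\Gamma$ and $a=(a_\alpha)_{|\alpha|=k}$, let $\mathcal S(\Gamma,a)$ be the set of $u\in C^k(\mathbb R^d)$ with $[\partial^\alpha(u\circ\Gamma^{-1})]\le a_\alpha$ for all $|\alpha|=k$. A *type* is a triple $\tau=(\Gamma,a,P)$, where $P$ is a homogeneous polynomial of degree $\beta$ if $\beta$ is an integer, and $P=0$ otherwise. Set

$$
\mathcal W_\tau=\Big\{w:\ \operatorname{supp}w\subset[\tfrac\varepsilon2,1-\tfrac\varepsilon2]^m\times[-1,1]^{d-m},\ \|w\|_{C^k}\le\varepsilon^2,\ P+w\in\mathcal S(\Gamma,a)\Big\}.
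$$

Let $\Xi=[\varepsilon,1-\varepsilon]^m$, and let $H_\tau(t)$ be the entropy of $\mathcal W_\tau$ in the supremum norm on $\Xi\times\{0\}$.

**Lemma 6.** *For small $\varepsilon$ there are a finite set $\mathcal T$ of types, $J\in\mathbb N$ and $r_0,t_0>0$ with the following property. For every $f\in\mathcal K$, any $J$ consecutive powers of two below $r_0$ include an $r$ for which all but $2\varepsilon r^{-m}$ blocks, called* good*, can be given types $\tau_b\in\mathcal T$ such that:*

*(a) $u_b=w_b+v_b$ on $\Xi\times\{0\}$, where $w_b\in\mathcal W_{\tau_b}$ and $\|v_b\|_{C^{k+2}([-1,1]^d)}\le C_\varepsilon$;*

*(b) for all $t\le t_0$,*
$$\sum_{b\text{ good}}H_{\tau_b}(t)\le(\kappa+C\varepsilon)(r^\beta t)^{-m/\beta}.$$

**A local code of minimal length:** For small $\eta$, put $\ell=\log(1/\eta)$. Let $h$ be the largest power of two with $C_0h^\beta\le\eta$, and choose powers of two

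$$
h'\asymp h2^{-\sqrt\ell},\qquad\varrho\asymp h\ell^{1/(2d)},\qquad R\asymp\varrho\ell.
$$

For $S\subset\{1,\dots,d\}$ and $j\in\mathbb Z^d$, define the *cell*

$$
Q_{S,j}=\big\{x:\ |x_\nu-\varrho j_\nu|\le3h\ \ (\nu\in S),\quad h\le x_\nu-\varrho j_\nu\le\varrho-h\ \ (\nu\notin S)\big\}
$$

and its *anchor* $z=R\lfloor\varrho j/R\rfloor$. We only consider cells that meet $\mathcal M$. There are $O(\varrho^{-m})$ of them, with $O(R^{-m})$ anchors.

**Theorem 1.** *Fix a small $\varepsilon>0$. For all small $\eta$ and all $f\in\mathcal K$, the following holds after a translation of the coordinates by a vector in $[0,\varrho]^d$. There are binary strings $c(Q)$ of length $O(\sqrt\ell)$, one for each cell, with*

$$
\sum_Q\operatorname{length}c(Q)\le(\kappa+C\varepsilon)\eta^{-m/\beta}.
$$

*There are also functions $g_c$, indexed by strings, such that for each cell $Q$ with anchor $z$,*

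$$
|f(x)-T_zf(x)-g_{c(Q)}(x-z)|\le(1+C\varepsilon)\eta\qquad(x\in Q\cap\mathcal M).
$$

*Each $g_c$ is bounded by one, supported in $[-3R,3R]^d$, and continuous and piecewise linear on the standard triangulation of mesh $h'$.*

**Main approximation error bound:** The network stores the strings by Lemma 2. Finding the right string and decoding it turn out to be cheap. Together with Lemma 3, this gives the main result.

**Theorem 2.** *Let $\beta,K>0$, and let $\mathcal M\subset\mathbb R^d$ be compact and $d^*$-rectifiable with $\mathcal H^{d^*}(\mathcal M)>0$. Then the limit $\kappa=\lim_{\eta\to0}\eta^{d^*/\beta}H(\eta)$ exists in $(0,\infty)$. If $L\to\infty$, $s/L\to\infty$ and $p\ge\sqrt{2s/L}$, then*

$$
\sup_{f\in\mathcal K}\ \inf_{\tilde f\in\mathcal F(L,p,s)}\|\tilde f-f\|_{L^\infty(\mathcal M)}
=(1+o(1))\Big(\frac{4\kappa}{sL\log_2(s/L)}\Big)^{\beta/d^*}.
$$

*The lower bound holds for every $p$. The upper bound is attained by networks with values in $[-1,1]$.*

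**Remark 1.** Let $\beta=1$ and let $\mathcal M$ be an embedded $C^1$ arc of length $\lambda$ in the maximum norm. The $K$-Lipschitz functions on $[0,\lambda]$ with any fixed positive bound have entropy asymptotic to $K\lambda/\eta$ [12, §2]. Thus $\kappa\le K\lambda$. Conversely, a function of sufficiently small amplitude that is $(K-2\varepsilon)$-Lipschitz in arc length is $(K-\varepsilon)$-Lipschitz for $|\cdot|$, and so extends to an element of $\mathcal K$. Hence $\kappa=K\lambda$, and

$$
\mathcal E(L,p,s)\sim\frac{4K\lambda}{sL\log_2(s/L)}.
$$

We have no closed formula for $\kappa$ in general.

**Remark 2.** The condition on $p$ allows asymptotically up to half of all parameters to be non-zero. For denser networks with $p,L\to\infty$, the theorem and monotonicity in $s$ determine the error within a factor $2^{\beta/d^*}+o(1)$. Bounded $L$ and bounded $s/L$ are not covered.

## 4 Statistical risk bounds

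Suppose we observe $Y_i=f_0(X_i)+\epsilon_i$, $i=1,\dots,n$. The $X_i$ are i.i.d. with values in $\mathcal M\subset[0,1]^d$, and the $\epsilon_i$ are i.i.d. standard normal and independent of them. Let $\hat f_n$ minimize the empirical squared error over the networks in $\mathcal F(L,p,s)$ that are bounded by one on $[0,1]^d$. Rates without logarithmic factors were obtained on cubes in [20, 17]. Theorem 2 extends them to rectifiable sets.

**Theorem 3.** *Under the assumptions of Theorem 2, let $sL\log(s/L)\asymp n^{d^*/(2\beta+d^*)}$. Then, for an independent copy $X$ of $X_1$,*

$$
\sup_{f_0\in\mathcal K}E\big[(\hat f_n(X)-f_0(X))^2\big]=O\big(n^{-2\beta/(2\beta+d^*)}\big).
$$

*Proof.* By [22, Lemma 4], the risk is at most a universal constant times the squared approximation error plus $(1+\log\mathcal N)/n$. Here $\mathcal N$ is the covering number of the network class at radius $1/n$ in the supremum norm. Discretizing the parameters and using the Lipschitz bound contained in (5.2) below gives $\log\mathcal N=O(N)$. The risk is therefore $O(N^{-2\beta/m}+N/n)$. ∎

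## 5 Proofs

Let $D\asymp q/\log q$ be a power of two, so that $D=o(q)$ and $\log D\sim\log q$. On $[0,1]$, the sawtooth $Z(x)=\operatorname{dist}(Dx,2\mathbb Z)$ has iterates $Z^n(x)=\operatorname{dist}(D^nx,2\mathbb Z)$ and satisfies

$$
\frac{Z(x)}D=\sigma(x)+2\sum_{i=1}^{D-1}(-1)^i\sigma\Big(x-\frac iD\Big).
\tag{5.1}
$$

**Proof of Lemma 1.** For parts 1–3 we use width $O(D)$ and depth $O(\log N/\log q)=o(L)$. A layer with $D$ copies of each of $\sigma(x)$ and $\sigma(-x)$ multiplies $x$ by $D$. Iterating gives part 1.

By (5.1) and part 1, $\Delta(x)=\operatorname{dist}(x,2\mathbb Z)$ is cheap. If $x-\lfloor x\rfloor\le1-N^{-A}$, then $e=N^A(\Delta(x+N^{-A})-\Delta(x))$ equals $(-1)^{\lfloor x\rfloor}$, and

$$
x-\lfloor x\rfloor=\sigma(\Delta(x)+e-1)+\sigma(-\Delta(x)-e).
$$

This proves part 2. In particular, division with remainder by a constant integer is cheap.

Let $I$ be the piecewise linear interpolant of $x(1-x)$ at the points $i/D$. Then $x(1-x)=I(x)+D^{-2}Z(x)(1-Z(x))$ on $[0,1]$. Iterating $O(\log N/\log q)$ times gives squares to any polynomial accuracy. Rescaling, polarization and rounding give part 3.

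For part 4, use homogeneity to rescale the summands by a common factor $N^{-O(1)}$, so that their parameters lie in $[-1,1]$. Eventually $\max(q,L)\ge N^{1/5}$. Compute the summands in parallel if $q\ge N^{1/5}$, and one after another otherwise. Then undo the scaling by part 1.

Finally, $o\mapsto2^o$ on $\{0,\dots,B\}$, $B\le A\log N$, is a sum of hat functions and hence cheap. The $n$ bits following the first $o$ bits of a $B$-bit word $y$ are $\lfloor 2^{n}(2^oy\bmod 2^B)/2^B\rfloor$. This proves part 5. ∎

**Proof of Lemma 2.** Put

$$
L'=\lfloor(1-\varepsilon)L/2\rfloor,\quad W=\lfloor(1-\varepsilon)\sqrt2q\rfloor,\quad\lambda=\lceil\log N/\log D\rceil,\quad B=\lambda\log D-1.
$$

Then $2\le\lambda=o(L)$ and $B\asymp\log N$.

*Encoding.* One weight $w\in[0,1]$ stores $\lfloor L'/\lambda\rfloor$ words $c_1,c_2,\dots$. As $w$ varies, $y=D^{-1}+wD^{-2}$ runs through an interval that $Z^\lambda$ maps onto $[0,1]$. The same is true of each interval $[2c_n,2c_n+1]D^{-\lambda}$. Taking preimages backwards, we can choose $w$ such that $Z^{n\lambda}(y)$ lies in the $n$-th of these intervals for every $n$. Then $c_n=\lfloor2^BZ^{n\lambda}(y)\rfloor$, with fractional part at most $1/2$.

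*Selecting a weight.* Place $W$ storage units in each of the layers $1,\dots,L'-1$, and number them consecutively. Give each list its own run of consecutive layers. Within a run, connect successive layers completely, using weights $w/D$. The number of bits available is

$$
(L'-O(V))W^2\lfloor L'/\lambda\rfloor B\sim(1-\varepsilon)^4N,
$$

which suffices.

Suppose the requested word is number $n^*$ on the edge from unit $a$ to unit $a'$. These three integers are cheap functions of the input. Give each unit $c$ of the run the additional input $1-2(c-a)^2$ if its layer has the same parity as the layer of $a$, and $-2(c-a')^2$ otherwise. By induction over the layers, $a$ outputs $1$, $a'$ outputs $w/D$, and all other units of the run output zero. An accumulator adding all these outputs with weight $1/D$ thus holds $y$ in layer $L'$.

For each parity, the additional input is a quadratic polynomial in $c$ with cheaply computable coefficients. We carry these coefficients through the layers, multiplied by $(L'W)^2$, and we also carry the constant $1$. This stage then uses $O(1)$ non-storage units per layer, weights in $[-1,1]$ and no shifts.

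*Amplifying.* In this stage, replace each non-storage unit by $D$ copies with the same incoming and outgoing weights. Multiply the outgoing weights of the storage units by $D$. All weights stay in $[-1,1]$. By homogeneity, the values in layer $l$ are multiplied by $D^l$. We therefore obtain $D^{L'}y$ and $D^{L'}$.

*Folding.* Let $y_j=D^{L'-j}Z^j(y)$ for $0\le j\le L'$. By (5.1),

$$
y_{j+1}=\sigma(y_j)+2\sum_{i=1}^{D-1}(-1)^i\sigma(y_j-iD^{L'-j-1}).
$$

Each step takes one layer. We use two copies of each unit in the sum, and obtain the thresholds from the carried constant $D^{L'}$ with weights at most one. Alongside, we accumulate

$$
\sum_n\sigma\big(D^{n\lambda-L'}y_{n\lambda}-(n-n^*)^2\big)=Z^{n^*\lambda}(y),
$$

supplying the quadratic terms from carried coefficients as before. A cheap map now returns the word.

Different lists use disjoint subnetworks. The depth is $2L'+o(L)$, the width is $W+o(q)$, and the number of non-zero parameters is at most $L'W^2+o(s)$, as required.

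For the last assertion, apply the construction to $(\theta L,\theta q)$, where $\theta\to0$ so slowly that the new value of $N$ is asymptotic to $\theta^4N$ and the array has $o(\theta^4N)$ bits. Short entries are packed into words and extracted by Lemma 1. Long entries are split among boundedly many arrays. ∎

**Proof of Lemma 3.** After deleting unused units, we may assume $p\le s$. There are $2^{O(s\log s)}=2^{o(N)}$ choices for the positions of the non-zero parameters. Fix one, and regard the units as functions of the parameter vector $\theta\in\Omega=(-2,2)^s$.

Say that $\Psi$ *controls* $u$ if $\Psi+u$ and $\Psi-u$ are convex on $\Omega$. With Euclidean Lipschitz constants, define the subadditive quantity

$$
\|u\|_*=\sup|u|+\operatorname{Lip}u+s^{-1/2}\inf\{\operatorname{Lip}\Psi:\ \Psi\text{ controls }u\}.
$$

Suppose $\Psi$ controls $u$. Then $\Psi+\sigma(u)=\max(\Psi+u,\Psi)$ is convex, so $2\Psi+\sigma(u)$ controls $\sigma(u)$. Moreover, symmetric second differences satisfy

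$$
\Delta_v^2(\theta_iu)=\theta_i\Delta_v^2u+v_i\big(u(\theta+v)-u(\theta-v)\big).
$$

Hence $2\Psi+\operatorname{Lip}(u)|\theta|_2^2$ controls $\theta_iu$. It follows that

$$
\|\sigma(u)\|_*\le2\|u\|_*,\qquad\|\theta_iu\|_*\le6\|u\|_*.
$$

Fix an input $x$. Let $a_l$ be the Euclidean norm of the vector of $\|\cdot\|_*$-values in layer $l$, including a constant unit $1$ for the shifts. If $s_l$ parameters feed the next layer, Cauchy–Schwarz gives $a_{l+1}\le13\sqrt{1+s_l}\,a_l$. Since $\sum s_l\le s$, the output $F_x(\theta)$ satisfies

$$
\|F_x\|_*\le C_A13^{L+1}\Big(1+\frac s{L+1}\Big)^{(L+1)/2}=q^{(1+o(1))L}.
\tag{5.2}
$$

Summing over $x\in X$, we get one function $\Psi$ that controls every $F_x$ and has Lipschitz constant at most $\Lambda=q^{(1+o(1))L}$.

Let $\delta=N^{-A}/3$, and let $\Omega'$ be the dense set on which all $\Psi\pm F_x$ are differentiable. On $\Omega'$, put

$$
\mu(\theta)=\theta+\nabla\Psi(\theta)/\Lambda\in[-3,3]^s.
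$$

Partition $[-3,3]^s$ into at most $(1+6\sqrt{s\Lambda/\delta})^s$ cubes of Euclidean diameter at most $\sqrt{\delta/\Lambda}$. If $\mu(\theta)$ and $\mu(\theta_0)$ lie in the same cube, convexity gives, for every $x\in X$,

$$
\begin{aligned}
|F_x(\theta)-F_x(\theta_0)-\langle\nabla F_x(\theta_0),\theta-\theta_0\rangle|
&\le\Psi(\theta)-\Psi(\theta_0)-\langle\nabla\Psi(\theta_0),\theta-\theta_0\rangle\\
&\le\langle\nabla\Psi(\theta)-\nabla\Psi(\theta_0),\theta-\theta_0\rangle\\
&\le\Lambda|\mu(\theta)-\mu(\theta_0)|_2^2\le\delta.
\end{aligned}
$$

The output vectors belonging to one cube are thus within $\delta$ of an affine space of dimension at most $s$. The part of this space in $[-A-1,A+1]^X$ is covered by $(C_A/\delta)^s$ balls of radius $\delta$. A third $\delta$ accounts for the passage from $\Omega$ to $\Omega'$. The logarithm of the total number of balls is at most $\frac s2\log\Lambda+O(s\log N)=(1+o(1))N$. ∎

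**Proof of Lemma 5.** We use two theorems from [5]. By Theorem 3.2.29 there, countably many $m$-dimensional $C^1$ submanifolds cover $\mathcal M$ up to an $\mathcal H^m$-null set. By Theorem 3.2.39, the Euclidean $\lambda$-neighborhood of a compact $m$-rectifiable set $A$ has volume $(\omega\mathcal H^m(A)+o(1))\lambda^{d-m}$, where $\omega$ is the volume of the unit ball in $\mathbb R^{d-m}$.

Every $m$-plane is a graph over some coordinate plane, with slope bounded in terms of $d$. So a $C^1$ submanifold is locally contained in the image of a map $\psi_i$ of the required form. By inner regularity, we can choose the $M_i$ with $\mathcal H^m(\mathcal M\setminus M')\le\varepsilon$.

For compact $A\subset\mathcal M$, the volume formula and a packing argument give

$$
\limsup_{\lambda\to0}\lambda^m\mathcal N_\lambda(A^\lambda)\le C\mathcal H^m(A),\qquad
\limsup_{\lambda\to0}\lambda^m\mathcal N_\lambda(\mathcal M\setminus A^\lambda)\le C\mathcal H^m(\mathcal M\setminus A).
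$$

For the second bound, note that Euclidean balls of radius $\lambda/2$ centered in $\mathcal M\setminus A^\lambda$ lie in the Euclidean $\lambda/2$-neighborhood of $\mathcal M$ and miss that of $A$.

Given $\theta$, choose a compact $M''\subset\mathcal M\setminus M'$ with $\mathcal H^m(\mathcal M\setminus(M'\cup M''))\le\varepsilon\theta^m$. The set in (3.1) is contained in $(M'')^\lambda\cup(\mathcal M\setminus(M'\cup M'')^{\theta\lambda})$. Apply the first bound at scale $\lambda$ and the second at scale $\theta\lambda$. ∎

**Proof of Lemma 6.** Put $a_\alpha=[\partial^\alpha f]$, and write $a+\varepsilon$ for $(a_\alpha+\varepsilon)_\alpha$. Then $u_b\in\mathcal S(\Gamma_b,a)$, and its derivatives up to order $k$ vanish at zero. For bounded $a$ and bounded matrices with bounded inverses, the chain rule gives

$$
|\Gamma-\Gamma'|\le C\varepsilon\quad\Longrightarrow\quad\mathcal S(\Gamma,a)\subset\mathcal S(\Gamma',a+C\varepsilon).
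\tag{5.3}
$$

Discard the blocks in which $Y_i$ fills less than a fraction $1-\varepsilon$ of the cube. For small $r$ there are at most $\varepsilon r^{-m}$ of them. Below, $I$ is a large integer depending on $\varepsilon$.

*Step 1: decomposition for non-integer $\beta$.* Let $\phi_\lambda$ be a standard mollifier at scale $\lambda$, and put

$$
v_b=\frac1I\sum_{n=I+1}^{2I}\phi_{2^{-n}}*u_b,\qquad e=u_b-v_b.
$$

Then $v_b$ has the bound in (a), and $\|e\|_{C^k([-1,1]^d)}\le C2^{-I\gamma}$.

For $|\alpha|=k$, an increment of $\partial^\alpha((u_b-\phi_\lambda*u_b)\circ\Gamma_b^{-1})$ over a distance $\rho$ is bounded both by $a_\alpha\rho^\gamma+C\lambda^{\gamma-1}\rho$ and by $C\lambda^\gamma$. It is therefore at most

$$
\rho^\gamma\big(a_\alpha+C\min\{(\rho/\lambda)^{1-\gamma},(\lambda/\rho)^\gamma\}\big).
$$

As $0<\gamma<1$, these minima have a bounded sum over dyadic $\lambda$. Hence $e\in\mathcal S(\Gamma_b,a+C/I)$.

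Set $w_b=\chi e$, where $\chi$ is a smooth cut-off with values in $[0,1]$, equal to one on $\Xi\times\{0\}$, with the support required in $\mathcal W_\tau$. In Leibniz's formula for a $k$-th derivative, the terms that differentiate $\chi$ have $C^1$-norm at most $C_\varepsilon2^{-I\gamma}$. For the remaining term, use

$$
|(\chi v)(x)-(\chi v)(y)|\le|v(x)-v(y)|+|\chi(x)-\chi(y)|\,|v(y)|,\qquad y\in\operatorname{supp}\chi.
$$

For large $I$ we obtain, with $P_b=0$,

$$
\|w_b\|_{C^k}\le\varepsilon^2,\qquad P_b+w_b\in\mathcal S(\Gamma_b,a+\varepsilon).
\tag{5.4}
$$

*Step 2: decomposition for integer $\beta$.* We use quantitative differentiation, a standard consequence of Dorronsoro's theorem [3]: if $G$ is $1$-Lipschitz on a dyadic cube $Q_0\subset\mathbb R^m$, the dyadic subcubes $Q$ on which $G$ is not uniformly within $\delta\operatorname{side}(Q)$ of an affine function have volumes summing to at most $C_{\delta}\operatorname{vol}(Q_0)$.

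Apply this to the functions $\partial^\alpha f\circ\psi_i$, $|\alpha|=k$, on finitely many unit cubes covering the blocks. If $J$ is large in terms of $\delta$ and $\varepsilon$, then at one of any $J$ consecutive scales at most $\varepsilon r^{-m}$ blocks are exceptional. Discard these as well. For the remaining blocks and small $r$, (3.2) shows that each $\partial^\nu u_b(\xi,0)$, $|\nu|=k$, is within $C\delta$ of a linear function on $[0,1]^m$.

For integer $\beta$, membership in $\mathcal S(\Gamma,a)$ is a closed convex condition on the derivatives of order $\beta$ at almost every point. Let $P_b$ be the homogeneous polynomial whose derivatives of order $\beta$ are the averages of those of $u_b$ over $[0,1]^m\times[0,\delta]^{d-m}$. Then $P_b\in\mathcal S(\Gamma_b,a)$. By the fundamental theorem of calculus, the slopes of $\partial^\nu P_b(\cdot,0)$ are within $C\delta$ of those of the linear function above.

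Put $e=u_b-P_b$. Its derivatives of order $k$ are at most $C\delta$ on $[0,1]^m\times\{0\}$. Integrating from the origin gives the same for lower orders. Taylor expansion in $\zeta$ then yields

$$
|\partial^\nu e(\xi,\zeta)|\le C(\delta+|\zeta|^{\beta-|\nu|})\qquad(|\nu|\le k,\ \xi\in[0,1]^m,\ |\zeta|\le1).
$$

Take smooth cut-offs $\chi_1$, supported in $[\varepsilon/2,1-\varepsilon/2]^m$ and equal to one near $\Xi$, and $\chi_0$, supported in $[-1,1]^{d-m}$ and equal to one near zero, both with values in $[0,1]$. Set

$$
\chi(\xi,\zeta)=\chi_1(\xi)\,\frac1I\sum_{n=I+1}^{2I}\chi_0(2^n\zeta),\qquad w_b=\chi e,\qquad v_b=P_b.
$$

On the support of $\chi$ we have $|\zeta|\le2^{-I}$, and at each point only boundedly many summands have a non-zero derivative. Thus $|\zeta|^{|\mu|}|\partial^\mu\chi|\le C_\varepsilon/I$ for $1\le|\mu|\le\beta$. By Leibniz's formula, both $\|w_b\|_{C^k}$ and $|\partial^\nu w_b-\chi\partial^\nu e|$, $|\nu|=\beta$, are at most $C_\varepsilon/I+C_{\varepsilon,I}\delta$.

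Up to this error, the derivatives of order $\beta$ of $P_b+w_b$ and of $u_b-w_b$ are convex combinations of those of $u_b$ and $P_b$. Choose first $I$ large and then $\delta$ small. We obtain (5.4), and in addition

$$
u_b-w_b\in\mathcal S(\Gamma_b,a+\varepsilon),\qquad u_b-w_b=P_b\ \text{ on a fixed neighborhood of }\Xi\times\{0\}.
\tag{5.5}
$$

In both cases, define $\tau_b$ by rounding $(\Gamma_b,a+C\varepsilon,P_b)$ to a grid of mesh $\varepsilon$. These types belong to a finite set independent of $f$ and $r$. By (5.3) and (5.4), $w_b\in\mathcal W_{\tau_b}$. This proves (a).

*Step 3: tiling.* For a block $b$ of side $r$, write $w^{(b)}(x)=r^\beta w(\Gamma_b^{-1}(x-x_b)/r)$. For functions from the classes $\mathcal W_\tau$ and small $r$, the supports belonging to different blocks are at least $\varepsilon r$ apart. Within one chart this follows by applying $\pi_i$. For different charts it holds because the supports are within $Cr$ of the disjoint compact sets $M_i$.

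Put $g=0$ for non-integer $\beta$, and $g=f-\sum_{b\text{ good}}w_b^{(b)}$ for integer $\beta$. In the latter case, (5.5) gives $g\in\mathcal S(\mathrm{id},a+\varepsilon)$. By (3.2) and (5.5), near $\psi_i(r(j+\Xi))$ the function $g$ is a polynomial with part of degree $\beta$ equal to $P_b\circ\Gamma_b^{-1}$.

Keep $f,r,t$ fixed and let $r'\to0$. For each good $b=(i,j)$, select the blocks $b'$ of side $r'$ in chart $i$ whose cubes lie in $r(j+\Xi)$ and are filled by $Y_i$ up to a fraction that tends to zero sufficiently slowly. There are at least $(1-C\varepsilon)(r/r')^m$ of them. Choose arbitrary $w_{b'}\in\mathcal W_{\tau_b}$ for all selected blocks. We claim that

$$
f'=g+\sum_{b'}w_{b'}^{(b')}\in(1+C\varepsilon)\mathcal K.
\tag{5.6}
$$

The suprema of its derivatives up to order $k$ exceed those of $f$ by at most $C\varepsilon$. Since $|\Gamma_{b'}-\Gamma_b|\le\varepsilon$ for small $r_0$, (5.3) gives $P_b\circ\Gamma_b^{-1}+w_{b'}^{(b')}\in\mathcal S(\mathrm{id},a+C\varepsilon)$. For integer $\beta$ the condition is local, so $f'\in\mathcal S(\mathrm{id},a+C\varepsilon)$. For non-integer $\beta$, it remains to consider points $x,y$ in different supports. There, the increment of a $k$-th derivative is at most $C\varepsilon^2r'^\gamma\le C\varepsilon|x-y|^\gamma$. This proves (5.6).

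*Step 4: counting.* Covering numbers are not multiplicative, so we use the greedy argument of [13]. Take an $\varepsilon t$-net $\mathcal W^0\subset\mathcal W_\tau$ on $\Xi\times\{0\}$ with $\log|\mathcal W^0|=O(t^{-m/\beta})$. Call a set *small* if its diameter there is at most $2(1-\varepsilon)t$. Among the non-empty subsets of $\mathcal W^0$, let $A_\tau$ minimize the largest fraction contained in one small set, and call this fraction $\lambda_\tau$.

Greedy selection covers $\mathcal W^0$ by at most $(1+\ln|\mathcal W^0|)/\lambda_\tau$ small sets. Enlarging them by $\varepsilon t$ covers $\mathcal W_\tau$. Therefore, for small $t_0$ and $t\le t_0$,

$$
\log(1/\lambda_\tau)\ge H_\tau(t)-\varepsilon t^{-m/\beta}.
$$

In (5.6), choose the $w_{b'}$ independently and uniformly from $A_{\tau_b}$. In each selected cube, $Y_i$ is $o(r')$-dense. By (3.2) and equicontinuity, a set of diameter at most $2(1-2\varepsilon)tr'^\beta$ on $\mathcal M$ confines each $w_{b'}$ to a small set, once $r'$ is small. It thus contains $f'$ with probability at most $\prod_{b'}\lambda_{\tau_b}$. Hence

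$$
H\big((1-C\varepsilon)tr'^\beta\big)\ge(1-C\varepsilon)\Big(\frac r{r'}\Big)^m\sum_{b\text{ good}}\big(H_{\tau_b}(t)-\varepsilon t^{-m/\beta}\big).
$$

Multiply by $(tr'^\beta)^{m/\beta}$ and take the lower limit over real $r'\to0$. Since there are at most $Cr^{-m}$ blocks, (b) follows. ∎

**Proof of Theorem 1.** By Lemma 6 we can choose $r$ such that $t=\eta/r^\beta$ lies in $[2^{-(J+1)\beta}t_0,t_0]$. We decrease $t_0$ as needed, depending on $\varepsilon$. The ratio $h/r$ lies between $t^{1/\beta}/C$ and $Ct^{1/\beta}$. Put $\delta=t^{2/\min(\beta,1)}$, so that $\delta r\le h\le\varepsilon r$, and define

$$
U_b=\{x_b+r\Gamma_b(\xi,\zeta):\ \xi\in\Xi,\ |\zeta|\le\delta\},\qquad\mathcal B=\mathcal M\setminus\bigcup_{b\text{ good}}U_b.
$$

We first show that, for small $\eta$,

$$
\mathcal N_\lambda(\mathcal B)\le C\varepsilon\lambda^{-m}\qquad(h\le\lambda\le\varepsilon r).
\tag{5.7}
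$$

Points farther than $\delta r/C$ from $M'$ are handled by (3.1), because $\delta$ is bounded below independently of $\eta$. Any other point of $\mathcal B$ is within $\delta r/C$ of some $\psi_i(y)$, $y\in Y_i$. By (3.2), $y$ cannot lie in $r(j+[2\varepsilon,1-2\varepsilon]^m)$ for a good block $(i,j)$. The remaining $y$ are covered by $C\varepsilon\lambda^{-m}$ cubes of side $\lambda$, which proves (5.7).

By averaging over translations, choose the origin so that only $O(r/\varrho)r^{-m}=o(r^{-m})$ of the sets $U_b$ come within $3h$ of a hyperplane $x_\nu\in\varrho\mathbb Z$. The blocks are kept as they are. Every other $U_b$ meets at most one cell.

*The string of a cell.* Let $Q$ have anchor $z$. List the dyadic cubes of side in $[r,R]$ that meet $(Q\cap\mathcal M)^{Cr}$, and those of side in $[h,r)$ that meet $(Q\cap\mathcal B)^h$. They form boundedly many trees. Encode these by Lemma 4, applied to $f-T_zf$, in coordinates centered at $z$. The roots and their polynomials take $O(1)$ bits.

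For each good block with $U_b\cap Q\cap\mathcal M\ne\emptyset$, attach a record to the cube of side $r$ containing $x_b$. It consists of:

- the type $\tau_b$, using $O(1)$ bits;
- the matrix $\Gamma_b$ to accuracy $\delta$, the point $x_b$ to accuracy $\delta r$, and the polynomial $T_{x_b}f-T_zf$ to accuracy $\delta r^\beta$ within distance $Cr$ of $x_b$. Relative to the cube and its polynomial, this takes $O(\log(1/t))$ bits;
- the function $v_b$ on $\Xi\times\{0\}$ to accuracy $\varepsilon t$, using $O(t^{-m/(k+2)})$ bits;
- the function $w_b$ on $\Xi\times\{0\}$ to accuracy $t$, using $\lceil H_{\tau_b}(t)\rceil$ bits.

The implied constants do not depend on $t$. Since $k+2>\beta$, a record has at most $H_{\tau_b}(t)+\varepsilon t^{-m/\beta}$ bits if $t_0$ is small. Each cube carries boundedly many records. The whole string therefore has length $O((\varrho/h)^d+\log\ell)=O(\sqrt\ell)$.

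*Total length.* A cube of side at most $\varrho$ is listed for at most $C$ cells. Sides in $[\varepsilon r,\varrho]$ contribute at most $C(\varepsilon r)^{-m}\le\varepsilon h^{-m}$ bits, for small $t_0$. By (5.7), smaller sides contribute at most $C\varepsilon h^{-m}$. Sides above $\varrho$ contribute $O(\varrho^{-m}\log\ell)=o(h^{-m})$. All but $o(r^{-m})$ blocks are recorded at most once, and the others at most $C$ times. By Lemma 6(b), the total is at most $(\kappa+C\varepsilon)\eta^{-m/\beta}$.

*Decoding.* We assign a value to each vertex $y$ of the mesh $h'\mathbb Z^d$, using only the string and $y-z$. If $y$ lies in a listed cube of side $h$, use the polynomial of that cube.

Otherwise, look for a record and a $\xi\in\Xi$ such that $y$ is within $C\delta r$ of $x_b+r\Gamma_b(\xi,0)$, computed from the rounded data. If they exist, use the recorded polynomial at $y$ plus $r^\beta$ times the recorded value of $w_b+v_b$ at $(\xi,0)$. Over distances $C\delta$, the function $u_b$ varies by at most $Ct^2\le\varepsilon t$. In both cases the value is therefore within $(1+C\varepsilon)\eta$ of $(f-T_zf)(y)$.

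Give all other vertices the value zero, and interpolate linearly. Since $h'=o(\delta r)$, one of the two cases applies at each vertex of every simplex meeting $Q\cap\mathcal M$. On such a simplex, $f-T_zf$ varies by $O(R^\beta(h'/R)^{\min(\beta,1)})=o(\eta)$. This gives the error bound. For strings that do not occur, put $g_c=0$. ∎

**Proof of Theorem 2.** *Upper bound.* Fix a small $\varepsilon$. With the constant of Theorem 1, define $\eta$ by

$$
(\kappa+C\varepsilon)\eta^{-m/\beta}=(1-6\varepsilon)N.
$$

Then $\ell\asymp\log N$. There are $O(N\ell^{-m/(2d)})$ cells and $o(N/\ell)$ anchors. The translation in Theorem 1 is cheap.

For each of the $2^d$ sets $S$, list the strings of the cells $Q_{S,j}$, grouped by anchor. Pack them into $B$-bit words without splitting any string. As $\sqrt\ell=o(B)$, this wastes $o(N)$ bits. Store the lists by Lemma 2.

To locate a string, we keep for each anchor the address of its first word, using $O(\ell)$ bits. For each cell, we keep the address relative to that word, the position within the word and the length, using $O(\log\ell)$ bits. With each anchor $z$ we also keep the coefficients of $T_zf$ to accuracy $\eta^2$. All these data take $o(N)$ bits, but they are indexed by sparse sets of keys. We retrieve them by a variant of the hashing scheme in [6].

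Suppose $n$ distinct keys and their values are integers in $[0,U]$. Fix a prime $P\in(U,2U]$, and consider

$$
x\mapsto\lfloor M(ax\bmod P)/P\rfloor,\qquad a\text{ uniform in }\{1,\dots,P-1\}.
$$

Two keys $x,y$ collide only if $a(x-y)$ is congruent to a non-zero integer of modulus less than $P/M$. This has probability at most $2/M$. With $M=n$, some $a$ therefore gives buckets of sizes $n_i$ with $\sum n_i^2\le3n$. Within bucket $i$, some multiplier gives no collision for $M=n_i^2$. The multipliers, sizes, starting positions and values fit into an array of $O(n)$ integers with $O(\log U)$ bits each. A value is found by boundedly many reads and operations from Lemma 1.

Apply this to the anchors, with $U=N^{O(1)}$. Apply it also to the cells of each anchor, indexed relative to that anchor, with a common $U=\ell^{O(1)}$. Concatenate the latter arrays and keep their starting positions with the anchors. The resulting arrays have $o(N)$ bits, so all these look-ups are cheap by Lemma 2.

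Decoding is cheap as well. Identify strings with integers by prefixing a one. Since $R\to0$, the value $g_c(y)$, $|y|\le3R$, is the value at $y+ce_1$ of the single function $\sum_{c'}g_{c'}(\cdot-c'e_1)$. This function is a linear combination of $2^{O(\sqrt\ell)}(R/h')^d=N^{o(1)}$ translates and dilates of the hat function

$$
\sigma\big(1-\max(0,x_1,\dots,x_d)+\min(0,x_1,\dots,x_d)\big),
$$

so Lemma 1 applies.

It remains to find the cell of $x$. With $d_\nu=\operatorname{dist}(x_\nu,\varrho\mathbb Z)$, define the cheap functions

$$
\omega_S(x)=\min\Big(\min_{\nu\notin S}(d_\nu/h-1),\ \min_{\nu\in S}(3-d_\nu/h)\Big).
$$

If $x\in\mathcal M$ and $\omega_S(x)>0$, then $x\in Q_{S,j}$ with $j_\nu=\lfloor x_\nu/\varrho+\frac12\mathbf 1_{\nu\in S}\rfloor$, and Lemma 1 computes $j$ exactly. We then compute the anchor and the address, read one word of the list for $S$, extract $c$, and evaluate $T_zf(x)+g_c(x-z)$ up to $o(\eta)$. The result $F_S(x)$ is within $(1+C\varepsilon)\eta$ of $f(x)$ whenever $\omega_S(x)>0$. Invalid inputs to the other lists do not affect it.

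Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and put

$$
\tilde f=\operatorname{clip}\Big(\max_S\big[\operatorname{clip}(F_S)-2\sigma(1-\omega_S)\big]\Big).
$$

Let $x\in\mathcal M$. Terms with $\omega_S(x)\le0$ are at most $-1\le f(x)$, and the others are at most $f(x)+(1+C\varepsilon)\eta$. For $S=\{\nu:d_\nu\le2h\}$ we have $\omega_S(x)\ge1$, so this term is at least $f(x)-(1+C\varepsilon)\eta$. Thus $\|\tilde f-f\|_{L^\infty(\mathcal M)}\le(1+C\varepsilon)\eta$.

The network consists of one copy of the network in Lemma 2, boundedly many cheap maps and boundedly many carried numbers. After padding its depth, it eventually belongs to $\mathcal F(L,p,s)$. Letting $\varepsilon\to0$ gives

$$
\mathcal E(L,p,s)\le(1+o(1))(\kappa/N)^{\beta/m}.
\tag{5.8}
$$

*Lower bound.* By monotonicity in $p$, we may assume $p\ge\sqrt2q$. Write $\mathcal E=\mathcal E(L,p,s)\le1$ and fix $A>\beta/m$. Choose a net $X\subset\mathcal M$ with $N^{O(1)}$ points such that every $f\in\mathcal K$ changes by at most $N^{-A}$ between a point of $\mathcal M$ and its nearest net point. Every $f\in\mathcal K$ is within $\mathcal E+N^{-A}$ of a network, which is then bounded by $3$ on $X$. Apply Lemma 3 with a sufficiently large constant, and extend the centers from $X$ to $\mathcal M$ by nearest neighbors. This gives

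$$
H(\mathcal E+3N^{-A})\le(1+o(1))N.
\tag{5.9}
$$

By (5.8), $\mathcal E\to0$. The definition of $\kappa$ as a lower limit now yields $\mathcal E\ge(1-o(1))(\kappa/N)^{\beta/m}$.

*Existence of the limit.* Take $L=p=n$ and $s=n^2$, and let $N_n$ be the corresponding value of $N$. By (5.8) and (5.9), there are $\eta_n\sim(\kappa/N_n)^{\beta/m}$ with $H(\eta_n)\le(1+o(1))N_n$. Since $N_{n+1}/N_n\to1$ and $H$ is monotone, $\limsup_{\eta\to0}\eta^{m/\beta}H(\eta)\le\kappa$. ∎
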